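# The price of the latent variable in ReLU matrix decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU matrix decomposition (RMD) approximates a sparse nonnegative matrix $X$ by $\max(0,\Theta)$, where $\Theta$ has low rank. Its accuracy is defined by a least-squares model (LS-RMD), but most algorithms minimize Saul's latent model (Latent-RMD) instead. Gillis, Porcelli and Seraghiti showed that an accurate latent solution is an accurate least-squares solution. We ask the converse question: when an accurate RMD exists, how much error, or how much extra rank, does the latent model need? First, we prove that Latent-RMD with $K$ times the rank loses at most a factor $1+(\kappa-1)/K$ in squared error, where $\kappa$ is explicit and equals the largest number of ones in a row for binary data. This is sharp up to an absolute constant. Second, we show that random outliers trigger this loss. For large sparse matrices with $\delta$ outliers per row, Latent-RMD of fixed rank $R$ is no better than the zero matrix outside a fraction $O(R\log\delta/\delta)$ of the rows and columns. This order is optimal, and the obstruction extends to all convex entrywise surrogates. Third, we construct binary $n\times n$ matrices that LS-RMD fits to any prescribed accuracy at constant rank, while Latent-RMD of rank $n^{1/15}$ has relative error tending to one.

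**Key words.** Nonlinear matrix decomposition, rectified linear unit, surrogate loss, outliers.

**AMS subject classifications.** 15A23, 65F55, 90C26, 60C05.

## 1. Introduction

Let $X\in\mathbb R^{m\times n}$ be nonnegative, let $\Omega=\{(i,j)\mid X_{ij}>0\}$, and write $\Theta_+=\max(0,\Theta)$. ReLU matrix decomposition (RMD), introduced by Saul [12], seeks a low-rank matrix $\Theta$ with $X\approx\Theta_+$. The least-squares model, LS-RMD, is

$$\mathrm{LS}_r(X)=\inf_{\operatorname{rank}\Theta\le r}F_X(\Theta),\qquad F_X(\Theta)=\|X-\Theta_+\|_F^2 .$$

Most algorithms [2, 12, 13, 14] work with another model, Latent-RMD, which minimizes $\|Z-\Theta\|_F^2$ subject to $Z_+=X$. After eliminating $Z$, it reads

$$\mathrm{Lat}_r(X)=\inf_{\operatorname{rank}\Theta\le r}L_X(\Theta),\qquad L_X(\Theta)=\sum_{(i,j)\in\Omega}(X_{ij}-\Theta_{ij})^2+\sum_{(i,j)\notin\Omega}(\Theta_{ij})_+^2 .$$

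Unlike $F_X$, the function $L_X$ is convex and differentiable. The three-block model 3B-RMD, obtained by writing $\Theta=WH$, has the same infimum.

Gillis, Porcelli and Seraghiti [2, Section 3] compared the two models. They gave a $2\times2$ matrix for which the solution sets differ although the infima agree, and they proved that $F_X\le4L_X$. A small latent error therefore certifies a good decomposition. To our knowledge, the opposite direction has not been considered:

*If $X$ has an accurate RMD of low rank, does the latent model have an accurate solution, possibly of somewhat larger rank?*

The answer determines whether a large latent error tells us something about the data or only about the model.

**Outline and contribution.** In Section 2, we prove that

$$\mathrm{Lat}_{rK}(X)\le\Big(1+\frac{\kappa(X)-1}{K}\Big)\mathrm{LS}_r(X),\qquad \kappa(X)=\max_{(i,j)\in\Omega}\frac{\|X(i,:)\|_2^2}{X_{ij}^2},\tag{1}$$

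and that the factor is sharp up to a constant for all $r\ge4$ and $K\ge1$ (Theorem 2.2 and Example 2.3). We also note that the infimum of LS-RMD need not be attained, which settles a question left open in [2] (Example 2.1).

The matrices in Example 2.3 are dense and have tiny entries, so one might hope that sparse, well-scaled data are safe. Section 3 shows that they are not. Take any large binary matrix with $d$ ones in each row and column and an exact RMD, and add $\delta$ random ones per row on average. The relative squared error of LS-RMD is then $O(\delta/d)$. That of every rank-$R$ latent solution is at least
$$1-O(R\log\delta/\delta)-O(\delta/d)$$
(Theorem 3.5 and Corollary 3.6). It follows that, for $r=3$, inequality (1) is sharp on binary matrices up to a logarithm of the rank (Corollary 3.7).

In Section 4, we show that the failure can persist when the latent rank grows as a power of $n$ (Theorem 4.2).

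**Notation.** A *line* is a row or a column. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_{\max}$ for the largest modulus of an entry, $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. The letters $C,C_0,C_1,\dots$ denote absolute constants, and w.h.p. means with probability tending to one as $n\to\infty$. The identity is known to have an RMD of rank three [12]. We use the $k\times k$ matrix

$$(N_k)_{ij}=1-2(i-j)^2,$$

which has rank at most 3, unit diagonal, and off-diagonal entries at most $-1$.

## 2. From LS-RMD to Latent-RMD

The two objectives differ only at the positions $(i,j)\in\Omega$ where $\Theta_{ij}<0$. We say that $\Theta$ *drops* these entries. A dropped entry costs $X_{ij}^2$ in $F_X$ and $(X_{ij}+|\Theta_{ij}|)^2$ in $L_X$. In particular, the constant 4 of [2] can be removed:

$$F_X(\Theta)\le L_X(\Theta).\tag{2}$$

We compare infima because neither model needs to have a minimizer. For Latent-RMD this is shown in [2]. For LS-RMD the identity is already a counterexample.

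**Example 2.1.** *We have $\mathrm{LS}_2(I_5)=0$, and the infimum is not attained.*

*Proof.* For $t\ge2$, the matrix $\Theta_{ij}=2t^{j-i}-t^{2(j-i)}$ has rank at most 2, has unit diagonal, and is nonpositive above the diagonal. Its entries below the diagonal tend to zero as $t\to\infty$.

Suppose that $(WH)_+=I_5$ with $W\in\mathbb R^{5\times2}$. Among five nonzero planar vectors, three lie within an angle $4\pi/5$. Hence some row $i$ of $W$ is a nonnegative combination of other rows. This gives $(WH)_{ii}\le0$, a contradiction. ∎

We now prove the converse of (2). The idea is to use the extra rank to replace the dropped entries by zeros, while erasing few other entries.

**Theorem 2.2.** *Inequality (1) holds for every nonzero $X\ge0$ and all integers $r,K\ge1$.*

*Proof.* Let $\operatorname{rank}\Theta\le r$, and let $D_i$ be the set of columns $j$ such that $\Theta$ drops $(i,j)$. Color the columns independently and uniformly with $K$ colors. Set $\Theta'_{ij}=0$ if $j$ has the color of some element of $D_i$, and $\Theta'_{ij}=\Theta_{ij}$ otherwise. On the columns of one color, $\Theta'$ is a submatrix of $\Theta$ with some rows set to zero. Hence $\operatorname{rank}\Theta'\le rK$.

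An entry that is not erased contributes equally to $L_X(\Theta')$ and $F_X(\Theta)$. So does a dropped entry, which is always erased. Any other entry of row $i$ is erased with probability at most $|D_i|/K$, and then costs $X_{ij}^2$. Therefore

$$\mathbb E\,L_X(\Theta')-F_X(\Theta)\le\frac1K\sum_i\sum_{j\in D_i}\big(\|X(i,:)\|_2^2-X_{ij}^2\big)\le\frac{\kappa(X)-1}{K}\sum_i\sum_{j\in D_i}X_{ij}^2 .$$

The last double sum is at most $F_X(\Theta)$. Choose a coloring that is no worse than the average, and take the infimum over $\Theta$. ∎

**Example 2.3.** *For all $r\ge4$ and $K\ge1$, there are matrices $X$ with $\kappa(X)$ arbitrarily large and*
$$\mathrm{Lat}_{rK}(X)\ge\frac{\kappa(X)}{48K}\,\mathrm{LS}_r(X)>0 .$$

*Proof.* Let $q=\lfloor(r-1)/3\rfloor\ge r/6$, $n=12Kq\ge2rK$, and $X=I_n+\omega\mathbf 1\mathbf 1^T$. For small $\omega>0$, we have $\omega^{-2}\le\kappa(X)\le2\omega^{-2}$. Since $X$ has no zeros, the Eckart–Young theorem gives $\mathrm{Lat}_{rK}(X)=n-rK\ge n/2$.

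The matrix $\omega\mathbf 1\mathbf 1^T+I_q\otimes N_{12K}$ has rank at most $r$. Its positive part equals $X$, except that it vanishes at the off-diagonal positions of the diagonal blocks. Hence $\mathrm{LS}_r(X)\le12Kn\omega^2$. Finally, $\mathrm{LS}_r(X)>0$ by (1). ∎

## 3. Latent-RMD with random outliers

In this section, $E\subseteq[n]\times[n]$ contains each position independently with probability $p=\delta/n$, where $2\le\delta=n^{o(1)}$. These are the positions of the outliers. The rank $R$ is fixed. By Chernoff's bound, w.h.p. $|E|\le2\delta n$ and every line contains $n^{o(1)}$ elements of $E$.

LS-RMD can drop an outlier at a bounded cost. In the latent model, an outlier prevents the corresponding entry of $\Theta$ from being very negative. We show that these few constraints control almost all of $\Theta$, and that the ReLU then loses its advantage over the truncated SVD.

### 3.1. Previous works

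Saul et al. [13] observed that the standard rank-3 RMD of $I_n$ has nuclear norm of order $n^3$, which suggests that large negative entries matter. In classification, Long and Servedio [8] showed that random label noise defeats boosting with convex potentials. Our conclusion is similar in spirit, but the problem and the proof are different.

Kelner et al. [7] complete an arbitrary low-rank matrix on most of its rows and columns from random entries. We need an entrywise bound of this kind that holds for all low-rank matrices simultaneously, because $\Theta$ is chosen after $E$. To obtain it, we make robust the sparse-basis argument of Golovnev, Regev and Weinstein [4], which was extended to the reals by Alon et al. [1]. We also use double sampling, as in [6], and the matching-based scaling of Olschowka and Neumaier [11].

### 3.2. Error analysis

The analysis has three steps. The lemmas are proved in the Appendix.

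- **Step 1.** If the large entries of a low-rank matrix are not confined to a few lines, then a large set of them can be described with few parameters.
- **Step 2.** The set $E$ meets every set described in this way. Hence a low-rank matrix that is bounded on $E$ is bounded outside a few lines.
- **Step 3.** The positive part of a bounded low-rank matrix cannot approximate a large sparse matrix.

**Step 1.** The first lemma normalizes the large entries.

**Lemma 3.1.** *For every matrix $\Theta$ and every $T>0$, there are $k\ge0$ positions, in distinct rows and columns, and diagonal matrices $D_1,D_2$ with entries in $[-1,1]$, such that:*

1. *the $2k$ lines through these positions contain all entries with $|\Theta_{ij}|>T$;*
2. *the matrix $A=D_1\Theta D_2/T$ equals 1 at these positions, and $\|A\|_{\max}\le1$.*

The second lemma provides the short description.

**Lemma 3.2.** *For every $R$ there is $\eta>0$ with the following property. Let $u\ge1$ be an integer, and let $A\in\mathbb R^{Ru\times Ru}$ have rank at most $R$, unit diagonal, and $\|A\|_{\max}\le1$. Then there are $\rho\in[R]$, a set $I$ of $\rho u$ indices, an integer $s\in[\rho u^2/32,\rho^2u^2]$, and matrices $P\in\mathbb R^{I\times\rho}$, $M\in\mathbb R^{\rho\times\rho}$, $Q\in\mathbb R^{\rho\times I}$ such that:*

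1. *$P$ and $Q$ each have at most $2s/u$ nonzero entries;*
2. *the set $S=\{(i,j)\in I\times I:|(PMQ)_{ij}|>1\}$ has at least $s/2$ elements;*
3. *$|A_{ij}|>\eta$ for all $(i,j)\in S$.*

**Step 2.** The next lemma holds for any $p\in(0,1)$.

**Lemma 3.3.** *Let $U$ be a finite set, and let $E$ contain each of its elements independently with probability $p$. Let $(f_a)_{a\in U}$ be real polynomials of degree at most 6 in $v$ variables, and let $S(z)=\{a\in U:f_a(z)>0\}$. If $ps\ge8$, then*
$$\mathbb P\big(\exists z:\ |S(z)|\ge s,\ |S(z)\cap E|\le ps/4\big)\le2\Big[400\Big(1+\frac{2p|U|}{v}\Big)\Big]^ve^{-ps/36}.$$

Combining the three lemmas gives the entrywise bound.

**Proposition 3.4.** *There is $T=T(R)$ such that w.h.p. the following holds. Every $\Theta\in\mathbb R^{n\times n}$ of rank at most $R$ with $|\Theta_{ij}|\le1$ on $E$ satisfies $|\Theta_{ij}|\le T$ outside at most $C_1Rn\log\delta/\delta$ lines.*

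*Proof.* Let $T=1/\eta$, with $\eta$ from Lemma 3.2, and let $u=\lceil C_0n\log\delta/\delta\rceil$, where $C_0\ge2$ is chosen below. It suffices to show that, w.h.p., Lemma 3.1 gives $k<Ru$ for every such $\Theta$. We may assume $Ru\le n$, so that $R\le n/u\le\delta$.

Suppose that $k\ge Ru$. The matrix $A$ of Lemma 3.1 satisfies $|A_{ij}|\le\eta$ on $E$. Apply Lemma 3.2 to the submatrix determined by $Ru$ of the $k$ positions, ordered along the diagonal. We obtain a row set $I$ and a column set $J$, both of size $\rho u$, and a set $S\subseteq I\times J$ as in that lemma with $S\cap E=\emptyset$.

We bound the probability that such a set exists. Fix $\rho$ and $s$, and put $x=s/u\ge\rho u/32$. The number of pairs $(I,J)$ is at most
$$\big(en/(\rho u)\big)^{2\rho u}\le(e\delta)^{64x}.$$
A set of size $b$ has at most $(e(1+b/y))^y$ subsets of size at most $y$. Since $P$ and $Q$ each have $\rho^2u\le32Rx$ positions, there are at most $(e(1+16R))^{4x}$ choices for their supports.

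Once these choices are made, at most $4x+R^2$ real parameters remain. This is at most $v=\lceil5x\rceil$ for large $n$. Apply Lemma 3.3 to $U=I\times J$ and $f_{ij}=(PMQ)_{ij}^2-1$, with $s/2$ in place of $s$. Here $p|U|\le\delta\rho u\le32\delta x$. The total probability for this pair $(\rho,s)$ is therefore at most
$$\delta^{C_2x}e^{-ps/72}\le\delta^{(C_2-C_0/72)x},$$
where $C_2$ does not depend on $C_0$. For $C_0=72(C_2+2)$, this is at most $e^{-x}\le e^{-u/32}$. There are at most $Rn^2$ pairs $(\rho,s)$ and $u=n^{1-o(1)}$, so the sum tends to zero. ∎

**Step 3.** We can now prove the main result of this section. It applies to every low-rank matrix whose entries at the outliers are not huge on average.

**Theorem 3.5.** *Let $c=1/(10R)$ and $\varepsilon=(C_1+1)R\log\delta/\delta$. W.h.p., for every $\Theta$ of rank at most $R$ with*
$$\sum_{(i,j)\in E}|\Theta_{ij}|\le n^{1+c},\tag{3}$$
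*there is a set $\mathcal L$ of at most $\varepsilon n$ lines such that*
$$\|X-\Theta_+\|_F^2\ \ge\sum_{(i,j)\text{ outside }\mathcal L}X_{ij}^2-O(n^{1-c})$$
*for all $X\in[0,1]^{n\times n}$ with at most $n^c$ nonzero entries per line. The implied constant depends only on $R$.*

*Proof.* By (3), at most $n^{1-c}$ rows contain a position of $E$ where $|\Theta_{ij}|>n^{2c}$. Set these rows to zero, divide by $n^{2c}$, and apply Proposition 3.4. Let $\mathcal L$ consist of these rows and of the lines given by the proposition. Then $|\mathcal L|\le\varepsilon n$ for large $n$. Let $A$ and $X'$ be obtained from $\Theta$ and $X$ by setting the lines of $\mathcal L$ to zero. We have $\operatorname{rank}A\le R$ and $\|A\|_{\max}\le Tn^{2c}$.

Choose a row basis of $A$ of maximum volume. By Cramer's rule, $A=WH$, where $H$ consists of these rows and $\|W\|_{\max}\le1$. Let $\tau=n^{-2c}$, and round the entries of $W$ to multiples of $\tau/(RTn^{2c})$. The resulting product $\widehat A$ satisfies $\|\widehat A-A\|_{\max}\le\tau$ and has $O(n^{4cR})=O(n^{2/5})$ distinct rows. Hence $Y=(\widehat A-\tau\mathbf 1\mathbf 1^T)_+$ has rank $O(n^{2/5})$, and $0\le Y\le A_+\le Y+2\tau$ entrywise. Expanding the square and using the Eckart–Young theorem,

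$$F_X(\Theta)\ge\|X'-A_+\|_F^2\ge\|X'-Y\|_F^2-4\tau\sum_{i,j}X'_{ij}\ge\|X'\|_F^2-\operatorname{rank}(Y)\|X'\|_2^2-4n^{1-c}.$$

All line sums of $X'$ are at most $n^c$, so $\|X'\|_2^2\le n^{2c}\le n^{1/5}$. The result follows. ∎

### 3.3. Consequences

Condition (3) does not depend on the quadratic form of $L_X$. For binary $X$, we call
$$\Phi_X(\Theta)=\sum_{i,j}\ell_{X_{ij}}(\Theta_{ij})$$
a *convex surrogate* if $\ell_0,\ell_1:\mathbb R\to[0,\infty)$ are fixed convex functions, $\ell_0(0)=0$, and $\ell_1$ has a unique minimizer. This covers $L_X$, as well as its absolute-value and Huber variants.

**Corollary 3.6.** *Let $X_0\in\{0,1\}^{n\times n}$ have $d=n^{o(1)}$ ones in every line and an exact RMD of rank $r$. Let $X$ be obtained by setting the entries in $E$ to one, and fix a convex surrogate. Then w.h.p.*
$$\mathrm{LS}_r(X)\le\frac{2\delta}{d}\|X\|_F^2,$$
*while every $\Theta$ of rank at most $R$ with $\Phi_X(\Theta)\le4\Phi_X(0)$ satisfies*
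$$\|X-\Theta_+\|_F^2\ge(1-\varepsilon)nd-o(n)\ge\Big(1-\varepsilon-\frac{2\delta}d-o(1)\Big)\|X\|_F^2 .$$
*The same lower bounds hold for $\mathrm{Lat}_R(X)$.*

*Proof.* W.h.p., $nd\le\|X\|_F^2\le nd+2\delta n$, and the RMD of $X_0$ has squared error at most $|E|\le2\delta n$ on $X$.

A convex function with a unique minimizer satisfies $\ell_1(\theta)\ge a|\theta|-b$ for some $a,b>0$. Since $\Phi_X(0)=\ell_1(0)\|X\|_F^2$, the hypothesis on $\Theta$ gives $\sum_E|\Theta_{ij}|\le n^{1+o(1)}$. Thus Theorem 3.5 applies, and $\varepsilon n$ lines contain at most $\varepsilon nd$ ones of $X_0$. The last claim follows from (2), taking $\Phi_X=L_X$. ∎

For instance, let $X_0$ be block diagonal with $d\times d$ blocks of ones, so that $r=3$, and let $\delta\to\infty$ with $\delta/d\to0$. The relative error of LS-RMD tends to 0, and that of Latent-RMD tends to 1 at every fixed rank.

The bound concerns the reconstruction $\Theta_+$ itself, and it holds on a whole sublevel set. It therefore applies to every iterate of a method that does not increase the latent residual, such as the Naive, BCD and eBCD algorithms described in [2], whenever the initial residual norm is at most $2\|X\|_F$.

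For binary matrices with at most $d$ ones per row, Theorem 2.2 gives $\mathrm{Lat}_R\le(1+O(d/R))\,\mathrm{LS}_3$ for $R\ge3$. This is nearly attained.

**Corollary 3.7.** *There is a constant $C$ such that, for all $R\ge3$ and $d\ge CR\log R$, some binary matrix $X'$ with at most $d$ ones per row satisfies*
$$\mathrm{Lat}_R(X')\ge\frac{d}{CR\log R}\,\mathrm{LS}_3(X')>0 .$$

*Proof.* Choose an integer $\delta=O(R\log R)$ with $\varepsilon\le1/4$, and take $C$ large enough that $d\ge32\delta$. Apply Corollary 3.6 to the block diagonal matrix with blocks of size $b=\lfloor d/2\rfloor\ge16\delta$, where $n$ is a large multiple of $b$. This gives $X$ with $|E|\le2\delta n$ and $\mathrm{Lat}_R(X)\ge3nb/4-o(n)$.

Delete the rows that contain more than $d/2$ positions of $E$, and call the result $X'$. At most $n/8$ rows are deleted, and they contain at most $nb/8+2\delta n\le nb/4$ ones. A solution for $X'$ extends to $X$ by zero rows, so $\mathrm{Lat}_R(X')\ge nb/2-o(n)$. On the other hand, $\mathrm{LS}_3(X')\le2\delta n$, and this value is positive by (1). ∎

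The next example shows that the order of $\varepsilon$ in Theorem 3.5 cannot be improved.

**Example 3.8.** *Fix $R\ge3$ and $\delta\ge2$. Let $X$ equal 1 on the diagonal, $1/n$ at the off-diagonal positions of $E$, and 0 elsewhere. Then w.h.p. $\mathrm{LS}_3(X)=o(1)$, while $1-\mathrm{Lat}_R(X)/\|X\|_F^2$ is within absolute constant factors of $\min(1,R\log\delta/\delta)$.*

*Proof.* The matrix $N_n$ gives the first claim. If $L_X(\Theta)\le\|X\|_F^2$, then $\sum_E|\Theta_{ij}|\le|E|+|E|^{1/2}\|X\|_F=O(n)$. Theorem 3.5 and (2) yield $\mathrm{Lat}_R(X)\ge n-\varepsilon n-o(n)$.

Conversely, join $i\ne j$ when $(i,j)$ or $(j,i)$ lies in $E$. This is a binomial random graph with edge probability at most $2\delta/n$, so w.h.p. it has a proper coloring with $\chi=O(\delta/\log\delta)$ colors [9]. On each of the $\min(\chi,\lfloor R/3\rfloor)$ largest color classes, place a diagonal block $N_k$ of the appropriate size. Let $\Theta$ vanish elsewhere. These blocks contain no off-diagonal position of $E$, so
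$$L_X(\Theta)\le\|X\|_F^2-n\min(1,\lfloor R/3\rfloor/\chi).\qquad∎$$

## 4. Latent-RMD with polynomially large rank

Section 3 keeps the rank fixed as $n$ grows. We now give binary matrices for which a polynomially large rank does not help. The construction adapts an idea of Hatami, Hosseini and Lovett [5], who used a bilinear form on an integer grid to separate sign rank from discrepancy.

Let $q$ be a large integer and $n=3q^3$. Index the rows by $(x,y)$ and the columns by $(a,b)$, both in $[q]\times[3q^2]$. To each position attach the integer
$$z=y-b-ax .$$
Let $X_0$ equal 1 where $|z|\le q$, and 0 elsewhere. Each line of $X_0$ has at most $q(2q+1)$ ones. Counting the positions with $b\le q^2$ and $0\le z\le q$ shows that $X_0$ has at least $q^5$ ones.

The following lemma says that $X_0$ is spectrally close to a nonnegative matrix of much smaller Frobenius norm.

**Lemma 4.1.** *For every integer $w\ge q$, we can write $X_0=B+D$ with $B\ge0$, $\|B\|_F^2=O(q^6/w)$ and $\|D\|_2=O(q\sqrt w)$.*

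Let $E$ contain each position independently with probability $p=q^{1.96}/n$, and obtain $X$ from $X_0$ by setting the entries in $E$ to one. W.h.p. $|E|=O(q^{4.96})$, so the outliers form a vanishing fraction of the ones.

**Theorem 4.2.** *W.h.p., the binary matrix $X$ has the following properties.*

1. *For every fixed $r$, $\mathrm{LS}_r(X)\le(Cr^{-1/2}+o(1))\|X\|_F^2$.*
2. *For $R=\lfloor n^{1/15}\rfloor$, $\mathrm{Lat}_R(X)=(1-o(1))\|X\|_F^2$. Moreover, $\|\Theta_+\|_F=o(\|X\|_F)$ uniformly over all $\Theta$ of rank at most $R$ with $L_X(\Theta)\le L_X(0)$.*

*Proof.* The matrix with entries $z$ has rank at most 3. Hence, for an integer $l\ge1$, the matrix with entries $1-(z/q)^{2l}$ has rank at most $1+\binom{2l+2}2$. It is negative where $|z|>q$, so its least-squares error is at most
$$nq\sum_{|z|\le q}(z/q)^{4l}+|E|\le3q^4\Big(\frac{2q}{4l+1}+2\Big)+|E| .$$
Taking $l$ of order $\sqrt r$ proves the first claim. For small $r$, the claim follows from $\mathrm{LS}_r(X)\le\|X\|_F^2$.

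For the second claim, write
$$L_X(\Theta)=\|X\|_F^2-2\langle X,\Theta\rangle+\Gamma,\qquad\Gamma=\sum_{(i,j)\in\Omega}\Theta_{ij}^2+\sum_{(i,j)\notin\Omega}(\Theta_{ij})_+^2 .$$
If $L_X(\Theta)\le\|X\|_F^2$, then
$$\|\Theta_+\|_F^2\le\Gamma\le2\langle X,\Theta\rangle\le2\|X\|_F\sqrt\Gamma.\tag{4}$$
Thus $\Gamma\le C_3q^5$, and it suffices to prove that $\langle X,\Theta\rangle=o(q^5)$.

*Few entries of $\Theta$ are large.* Let $t=q^{0.14}$. At most $C_3q^{4.72}$ positions of $E$ have $|\Theta_{ij}|>t$. Apply Lemma 3.3 to the polynomials $(WH)_{ij}^2-t^2$, with
$$v=2nR=O(q^{3.2}),\qquad s=4C_3q^{4.72}/p=O(q^{5.76}).$$
The probability in the lemma tends to zero, because $v\log q=o(ps)$. So w.h.p. every $\Theta$ under consideration has fewer than $s$ entries of modulus larger than $t$.

*The largest entries lie in few lines.* A localization of this type also appears in [7]. Take a maximal family of entries of modulus larger than $Rt$ in distinct rows and columns, and let $k$ be its size. Join two of them, at $(i,j)$ and $(i',j')$, if $\max(|\Theta_{ij'}|,|\Theta_{i'j}|)>t$. An independent set of size $R+1$ would give a strictly diagonally dominant submatrix of order $R+1$, which is impossible.

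By Turán's theorem, the graph has at least $k^2/(2R)-k/2$ edges. Counting also the $k$ chosen entries gives $s\ge k^2/(2R)$, so $k=O(q^{2.98})$. Let $\Theta'$ be $\Theta$ with the $2k$ lines through these entries set to zero. By maximality, $\|\Theta'\|_{\max}\le Rt$. The nuclear norm of $\Theta'$ is therefore at most $\sqrt R\,nRt=O(q^{3.44})$.

*The correlation is small.* Use Lemma 4.1 with $w=\lceil q^{1.04}\rceil$, and write
$$\langle X,\Theta\rangle=\langle X-X_0,\Theta\rangle+\langle X_0,\Theta-\Theta'\rangle+\langle B,\Theta'\rangle+\langle D,\Theta'\rangle .$$
The first two terms sum $\Theta_{ij}$ over at most $|E|+2kq(2q+1)=O(q^{4.98})$ positions of $\Omega$. By the Cauchy–Schwarz inequality and (4), they are $O(q^{4.99})$. Since $B\ge0$, the third term is at most $\|B\|_F\|\Theta_+\|_F=O(q^{4.98})$. The fourth is $O(q^{1.52}q^{3.44})=O(q^{4.96})$, by the duality of the spectral and nuclear norms. ∎

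## 5. Conclusion

We have determined, up to an absolute constant, how much the latent model can lose with respect to LS-RMD in terms of $\kappa(X)$ and the extra rank (Theorem 2.2 and Example 2.3). A vanishing fraction of random outliers can make the loss total at fixed rank, and no convex entrywise surrogate avoids this (Corollary 3.6). For Latent-RMD, the failure can persist up to rank $n^{1/15}$ (Theorem 4.2). A poor latent fit, even a globally optimal one, therefore does not show that the data lack an accurate RMD. This motivates algorithms that cap the cost of a dropped entry.

The results of Sections 3 and 4 are asymptotic. Our constant $T(R)$ is very large, and we have not measured the effect on real data. Future work includes closing the logarithmic gap in Corollary 3.7, finding the best exponent in Theorem 4.2, and designing an efficient method that attains the least-squares error in the presence of outliers.

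## 6. Appendix

### 6.1. Proof of Lemma 3.1

Give each position with $|\Theta_{ij}|>T$ the positive weight $\log(|\Theta_{ij}|/T)$, and take a matching of maximum weight between rows and columns. It is maximal under inclusion, which gives the first property.

By linear programming duality for bipartite matchings, there are $\alpha_i,\beta_j\ge0$ such that $\alpha_i+\beta_j\ge\log(|\Theta_{ij}|/T)$ at all weighted positions, with equality on the matching. Take $D_1=\operatorname{diag}(\pm e^{-\alpha_i})$ and $D_2=\operatorname{diag}(e^{-\beta_j})$, with signs that make the matched entries positive. ∎

### 6.2. Proof of Lemma 3.2

Set $t_0=1/2$ and, for $\rho=1,\dots,R$,
$$\sigma_\rho=\frac{(t_{\rho-1}/5)^R}{R},\qquad\Lambda_\rho=\frac{68R}{\sigma_\rho^2},\qquad t_\rho=\frac{\Lambda_\rho^{-(R+5)}}{8R}\le\frac{t_{\rho-1}}2 .$$
Let $\eta=t_R$. All distances in this proof are in the maximum norm.

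*A minimal submatrix.* Call $\rho\in\{0,\dots,R\}$ feasible if some nonempty principal submatrix of $A$ of order at least $\rho u$ is within $t_\rho$ of a matrix of rank at most $\rho$. Then $R$ is feasible and $0$ is not. Take the least feasible $\rho$, a set $I$ with $|I|=\rho u$, and a matrix $B$ of rank at most $\rho$ with $\|A_{II}-B\|_{\max}\le t_\rho$. Note that $\|B\|_{\max}\le2$. Write $t=t_{\rho-1}$, $\sigma=\sigma_\rho$ and $\Lambda=\Lambda_\rho$.

*A threshold.* Let $s(\gamma)$ be the number of entries of $A_{II}$ of modulus larger than $\gamma$, and let $\gamma_0=1/(8R)$. We have
$$|I|^2/4\le(\operatorname{tr}B)^2\le\rho\|B\|_F^2\le4\rho\,s(\gamma_0)+4\rho\gamma_0^2|I|^2,$$
so $s(\gamma_0)\ge|I|^2/(32\rho)=\rho u^2/32$. Since $s(\gamma)\le|I|^2$, the sequence $s(\gamma_0\Lambda^{-l})$, $l=0,\dots,R+5$, cannot double at every step. Hence there is $\gamma\in[t_\rho,\gamma_0]$ with
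$$s:=s(\gamma)\le2s(\Lambda\gamma).\tag{5}$$

*Sparse bases.* Define the degree of $i\in I$ as the number of entries of modulus larger than $\gamma$ in row $i$ of $A_{II}$, plus the number in column $i$. The degrees sum to $2s$. Order $I$ by increasing degree.

We choose columns $c_1,\dots,c_\rho$ of $B$ successively. For $0\le a<\rho$, the column $c_{a+1}$ is taken among the first $au+1$ columns, at distance more than $t/2$ from $\operatorname{span}(c_1,\dots,c_a)$. Such a column exists. Otherwise, the principal submatrix of $A$ on these $au+1$ indices would be within $t/2+t_\rho\le t_a$ of a matrix of rank at most $a$, and $a$ would be feasible.

The degree of the index of $c_{a+1}$ is at most the average degree of the indices in positions $au+1,\dots,(a+1)u$. The chosen indices therefore have total degree at most $2s/u$. Let $P_0=[c_1,\dots,c_\rho]$, and construct $Q_0$ from $\rho$ rows of $B$ in the same way.

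*Conditioning.* For $\xi\in\mathbb R^\rho$, let $y_a=\sum_{b\le a}\xi_bc_b$. By construction $|\xi_a|\le(2/t)\|y_a\|_{\max}$, and hence $\|y_{a-1}\|_{\max}\le(5/t)\|y_a\|_{\max}$. It follows that
$$\|P_0\xi\|_{\max}\ge\sigma\|\xi\|_1,$$
and the same holds for $Q_0^T$. In particular, $P_0$ and $Q_0$ are column and row bases of $B$, so $B=P_0M_0Q_0$ for some $M_0$. The bound for $P_0$ gives $\|M_0Q_0\|_{\max}\le2/\sigma$. The bound for $Q_0^T$ then gives $\sum_{a,b}|(M_0)_{ab}|\le2R/\sigma^2$.

*Truncation.* Obtain $P$ and $Q$ from $P_0$ and $Q_0$ by setting to zero the positions where the corresponding entry of $A$ has modulus at most $\gamma$. Each has at most $2s/u$ nonzero entries. No entry changes by more than $2\gamma$, so
$$\|A_{II}-PM_0Q\|_{\max}\le\gamma+8\gamma\cdot\frac{2R}{\sigma^2}\le\frac{\Lambda\gamma}4 .$$
Let $M=2M_0/(\Lambda\gamma)$. The set $S$ contains every position of $I\times I$ with $|A_{ij}|>\Lambda\gamma$, so $|S|\ge s/2$ by (5). On $S$, we have $|A_{ij}|>\Lambda\gamma/4\ge\eta$. ∎

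### 6.3. Proof of Lemma 3.3

Let $E'$ be an independent copy of $E$. For a fixed set $S$ with $|S|\ge s$, Chebyshev's inequality gives $|S\cap E'|\ge ps/2$ with probability at least $1/2$. The probability in the lemma is thus at most twice the probability that
$$|S(z)\cap E|\le ps/4\quad\text{and}\quad|S(z)\cap E'|\ge ps/2\quad\text{for some }z.\tag{6}$$

Condition on $E\cup E'$ and $E\cap E'$. Each element of their difference belongs to $E$ or to $E'$ independently with equal probability. Fix an intersection $S=S(z)\cap(E\cup E')$. The number $h=|S\cap E|+|S\cap E'|$ is then fixed, and (6) requires $h\ge ps/2$ and $|S\cap E'|-|S\cap E|\ge h/3$. By Hoeffding's inequality, this has probability at most $e^{-h/18}\le e^{-ps/36}$.

We count the possible intersections with the following form of Warren's theorem [3, 15]: $N\ge v$ real polynomials of degree at most $g$ in $v$ variables have at most $(8egN/v)^v$ sign vectors in $\{-,0,+\}^N$. With $N=|E\cup E'|$, and after adding $v$ dummy polynomials, there are at most $(48e(N+v)/v)^v$ intersections.

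Finally, let $\mu=2p|U|\ge\mathbb EN$ and $\lambda=v/(\mu+v)\le1$. The inequalities $y^v\le(v/(e\lambda))^ve^{\lambda y}$ and $\mathbb Ee^{\lambda N}\le e^{2\lambda\mu}$ give $\mathbb E(N+v)^v\le(e(\mu+v))^v$. Since $48e^2<400$, the lemma follows. ∎

### 6.4. Proof of Lemma 4.1

Let $B$ equal $(2q+1)/(2w+1)$ where $|z|\le w$, and 0 elsewhere. It has at most $nq(2w+1)$ nonzero entries, so $\|B\|_F^2=O(q^6/w)$.

The entries of $D=X_0-B$ are $g(z)$, where $g$ is supported in $[-w,w]$, has sum zero, and has $\ell_1$ norm $O(q)$. Let $\widehat g(\theta)=\sum_zg(z)e^{-2\pi\mathrm i\theta z}$. For $0<|\theta|\le1/2$, these properties and the formula for a geometric sum give
$$|\widehat g(\theta)|=O\big(q\min(1,w|\theta|)\big),\qquad|\widehat g(\theta)|\le1/|\theta| .\tag{7}$$

The matrix $D$ is a submatrix of the operator on $\ell^2([q]\times\mathbb Z)$ with kernel $g(y-b-ax)$. Taking the Fourier transform in the second coordinate,
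$$\|D\|_2\le\sup_{0<|\theta|\le1/2}|\widehat g(\theta)|\,\|V_\theta\|_2,\qquad V_\theta=\big(e^{-2\pi\mathrm i\theta ax}\big)_{x,a\in[q]} .$$

The large sieve inequality [10] states that, if the points $\theta_j$ are $\Delta$-separated modulo 1, then the matrix $(e^{2\pi\mathrm ix\theta_j})_{x\in[q],j}$ has squared spectral norm at most $q+1/\Delta$. Any $\lfloor1/|\theta|\rfloor$ consecutive multiples of $\theta$ are $|\theta|$-separated. Splitting the columns of $V_\theta$ into such groups gives
$$\|V_\theta\|_2^2\le(1+2q|\theta|)(q+1/|\theta|).$$

*Case 1:* $|\theta|\le1/q$. Then $\|V_\theta\|_2^2\le6/|\theta|$, and the first bound in (7) gives $|\widehat g(\theta)|^2\|V_\theta\|_2^2=O(q^2w)$.

*Case 2:* $|\theta|>1/q$. Then $\|V_\theta\|_2^2\le6q^2|\theta|$, and the second bound in (7) gives $|\widehat g(\theta)|^2\|V_\theta\|_2^2\le6q^3\le6q^2w$. ∎
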